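# The Value of Known Confounder Marginals in Arbitrary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the marginal distribution of an unmeasured confounder can tighten causal bounds. In the three-node graph with binary treatment and outcome, this advantage is known to disappear once all atoms of the confounder are small. We study the question for every causal graph with finite observed variables, any number of confounders, and any linear counterfactual query.

We prove a zero–one law: a causal hypothesis is compatible either with every sufficiently fine marginal, or with almost no marginal of any cardinality. A test at one fixed cardinality decides which, and it also gives the limit of the tight bounds. For generic data, the advantage is at most proportional to the largest atom, and it is exponentially small for a random marginal. For special data it never disappears. We construct strictly positive instrumental-variable data whose usual bounds contain $[\delta,1-\delta]$, while almost every marginal, however fine, confines the effect to $[0,\delta]$.

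## 1. Introduction

Unmeasured confounding often prevents a causal effect from being computed from data. One then reports its *partial identification* (PI) region, the set of values allowed by the data and the graph. The usual, or *vanilla*, bounds assume nothing about the confounders.

A confounder may be absent from a study although its distribution is known, for example from a census. Anonymous (2024), referred to below as TPI, analyzed this situation for the graph $X\leftarrow U\to Y$, $X\to Y$ with binary $X$ and $Y$. A subset-sum condition on the atoms of $\mathbb P(U)$ decides whether the vanilla bounds improve, and improvement becomes exponentially unlikely as the cardinality $d$ of $U$ grows. TPI concludes that such marginals are seldom worth collecting. It leaves open larger graphs, counterfactual queries, and auxiliary variables.

We ask whether this negative result is a general law. Three standard graphs already give three different answers.

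| Graph | Improvement for almost every fine marginal |
|---|---|
| Three-node graph, positive data | Exactly zero |
| With a proxy of $U$, positive data | Can be positive at every cardinality, but tends to zero |
| With an instrument, suitable positive data | Almost the whole unit interval |

Our contributions are the following.

- For every graph, we give an *if and only if* criterion for fine marginals to leave a vanilla bound unchanged. We also determine the high-cardinality limit of the tight bound (Theorems 4.1 and 4.2).
- For generic data in every graph, we bound the improvement by a constant times the largest atom, which is the optimal order. For a random marginal, the improvement is zero or exponentially small (Theorem 4.3).
- We show that the negative result fails in the instrumental-variable model (Theorem 3.5).

Section 2 gives the framework and earlier work. Section 3 treats one confounder, where the criterion is explicit. Section 4 treats arbitrary graphs, and Section 5 discusses limitations. All proofs are in the supplement.

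## 2. Framework, notation and literature review

**Framework and notation.** The observed variables $V_1,\dots,V_n$ have finite alphabets and form a directed acyclic graph. The confounders $U_1,\dots,U_L$ are independent, and $J(i)$ indexes those that point to $V_i$.

A *response type* of $V_i$ is a map from the values of its observed parents to its own values. Let $R_i$ be the set of these maps, and let $R=\prod_iR_i$. Given finitely supported marginals $\mu=(\mu_1,\dots,\mu_L)$, a model consists of probability kernels $K_i$. It induces the *type law*

$$q(r)=\sum_{u}\prod_{j}\mu_j(u_j)\prod_iK_i(r_i\mid u_{J(i)}),\qquad r\in R. \tag{1}$$

Let $\mathcal Q(\mu)$ be the compact set of these laws, and let $\mathcal Q=\bigcup_\mu\mathcal Q(\mu)$.

Observational, interventional and counterfactual probabilities are all linear in $q$. We write the data as $Aq=P$, where the row space of $A$ contains the constant functions, and the query as $c\cdot q$. A variable with a known mechanism, such as a randomized instrument, may be omitted from $R$ and absorbed into $A$ and $c$.

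The tight upper bound, the vanilla upper bound and the *gain* are

$$\beta(\mu)=\max_{q\in\mathcal Q(\mu),\,Aq=P}c\cdot q,\qquad \beta_{\rm van}=\max_{q\in\mathcal Q,\,Aq=P}c\cdot q,\qquad \Gamma(\mu)=\beta_{\rm van}-\beta(\mu).$$

We assume $P\in A\mathcal Q$ and set $\max\emptyset=-\infty$. Lower bounds follow by replacing $c$ with $-c$.

Let $\|\mu\|$ be the largest atom among the $\mu_j$. A statement holds for *all fine marginals* if it holds whenever $\|\mu\|$ is below some positive threshold.

Let $\Sigma_{\mathbf d}$ be the product of simplices with cardinalities $\mathbf d=(d_1,\dots,d_L)$, written $\Sigma_d$ when all cardinalities equal $d$. A statement holds for *almost every marginal* if it holds outside a null subset of each $\Sigma_{\mathbf d}$. The *limit bound* is

$$\beta_\infty=\sup_{\mathbf d}\ \operatorname*{ess\,sup}_{\mu\in\Sigma_{\mathbf d}}\beta(\mu).$$

Theorem 4.2 justifies the name. Positive constants $C,\kappa,\alpha$ may depend on the graph, alphabets, data and query, but not on $\mu$ or its cardinality.

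**Literature review.** Response types yield linear programs for the vanilla bounds in simple graphs (Balke & Pearl, 1997; Tian & Pearl, 2000; Sachs et al., 2023). In general graphs, Carathéodory's theorem shows that at most $|R|$ states per confounder produce all of $\mathcal Q$, which leads to polynomial programs (Rosset et al., 2018; Fraser, 2020; Zhang et al., 2022; Duarte et al., 2024). This reduction changes the confounder distributions, so it does not apply when they are prescribed.

Side information has been studied in the form of bounded cardinality (Zjawin et al., 2021), small entropy (Jiang et al., 2023), rare states (Li et al., 2026), and a known marginal (Li & Pearl, 2022). TPI is the closest work, and we adopt its model of a uniformly random marginal.

We borrow several ideas from other areas. Connected components of a support underlie the common information of Gács & Körner (1973). Our rounding of kernels is a Shapley–Folkman argument (Starr, 1969). The exponential rates use theorems of Lueker (1998) and Carbery & Wright (2001).

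## 3. Tight partial identification with a single confounder

In this section $L=1$, and $U$ points to every variable represented in $R$. Then $\mathcal Q(\mu)$ consists of the mixtures of product laws on $R$ with weights $\mu$. The vanilla bound is a linear program over all laws on $R$.

### 3.1. The if and only if condition

**Definition 3.1.** Two points of a product set are *adjacent* if they differ in one coordinate. A set $S\subseteq R$ is *flexible* if every function in the row space of $A$ that is constant on each connected component of $S$ is constant on $S$.

Every connected set is flexible. Informally, one state of $U$ can serve only one component, so the masses of the components are subset sums of $\mu$. Flexibility means that the data impose no equation on these sums.

**Theorem 3.2.** *With a single confounder,*

$$\beta_\infty=\sup\{c\cdot q:\ Aq=P,\ \operatorname{supp}q\text{ is flexible}\}.$$

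*If some maximizer of the vanilla program has flexible support, then $\Gamma(\mu)=0$ for all fine marginals. Otherwise $\Gamma(\mu)>0$ for almost every marginal. If some strictly positive type law produces $P$, then $\beta_\infty=\beta_{\rm van}$.*

### 3.2. Three behaviours in standard graphs

The negative result of TPI extends to all finite alphabets and to joint counterfactuals. Write $Y_x$ for a potential outcome.

**Corollary 3.3.** *Consider the three-node graph with alphabets $\mathcal X,\mathcal Y$ and strictly positive $\mathbb P(X,Y)$. For every query that is linear in the law of $(Y_x)_{x\in\mathcal X}$, we have $\Gamma(\mu)=0$ whenever*

$$\|\mu\|\le\frac{\min_{x,y}\mathbb P(x,y)}{|\mathcal X||\mathcal Y|}.$$

Next add an observed proxy $W$ whose only edge is $U\to W$, and let $W,X,Y$ be binary. The query $\mathbb E[(2W-1)(Y_1-Y_0)]$ compares the treatment rules $X=W$ and $X=1-W$.

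**Proposition 3.4.** *For this query and every strictly positive $\mathbb P(W,X,Y)$, we have $\beta_\infty=\beta_{\rm van}$ and*

$$\Gamma(\mu)\ge\min_{\mathcal U}\big|\mathbb P(U\in\mathcal U)-\mathbb P(W=1)\big|.$$

*In particular, almost every marginal improves the vanilla bound. The uniform marginal on $d$ states has gain at least $1/(4d)$ for infinitely many $d$.*

Finally, add an instrument $Z\to X$ in place of the proxy.

**Theorem 3.5.** *For every $\delta\in(0,\frac12)$ there are finite alphabets, a strictly positive $\mathbb P(X,Y\mid Z)$, a treatment $x^*$ and an outcome event $B$ such that $\theta=\mathbb P(Y\in B\mid do(x^*))$ satisfies the following.*

1. *Its vanilla PI region contains $[\delta,1-\delta]$.*
2. *Its tight PI region is nonempty for all fine marginals.*
3. *Its tight PI region lies in $[0,\delta]$ for every marginal with distinct subset sums, and hence for almost every marginal.*

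These data have two kinds of explanation. One can be built from any fine confounder. The other needs two disjoint sets of states with exactly equal mass, which a typical marginal does not have.

## 4. Tight partial identification with multiple confounders

We now allow any graph. Put

$$d_0=(2|R|)^n,\qquad m=\max_i|J(i)|\ge1.$$

### 4.1. The zero–one law and the limit bound

A *hypothesis* is a semialgebraic set $\mathcal S$ of type laws, that is, a set defined by a finite Boolean combination of polynomial inequalities. It may encode data, monotonicity assumptions and a range for a query. We say that $\mu$ *realizes* $\mathcal S$ if $\mathcal Q(\mu)\cap\mathcal S\ne\emptyset$.

**Theorem 4.1.** *For every graph and hypothesis $\mathcal S$, the following are equivalent.*

- *(a) For some $\mathbf d$, the marginals in $\Sigma_{\mathbf d}$ that realize $\mathcal S$ have positive measure.*
- *(b) All fine marginals realize $\mathcal S$.*
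- *(c) The marginals in $\Sigma_{d_0}$ that realize $\mathcal S$ have nonempty interior.*

Condition (c) is a first-order statement about finitely many real numbers. It is therefore decidable when the inputs are algebraic. The main step in the proof is to reduce the cardinality while keeping an open set of feasible marginals, where the classical reduction keeps only one.

**Theorem 4.2.** *For every graph, data and query,*

$$\beta_{\rm van}=\max_{\mu\in\Sigma_{d_0}}\beta(\mu),\qquad \beta_\infty=\operatorname*{ess\,sup}_{\mu\in\Sigma_{d_0}}\beta(\mu).$$

*If $\beta_\infty>-\infty$, then $\beta(\mu)\ge\beta_\infty-\|\mu\|^\alpha$ for all fine marginals. Moreover, exactly one of the following holds.*

- **Exact collapse.** *The maximum is attained on a nonempty open subset of $\Sigma_{d_0}$, and $\Gamma(\mu)=0$ for all fine marginals.*
- **Strict improvement.** *There is no such subset, and $\Gamma(\mu)>0$ for almost every marginal.*

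By definition, $\beta(\mu)\le\beta_\infty$ for almost every marginal. Outside these null sets, the tight bound therefore converges to $\beta_\infty$ as $\|\mu\|\to0$. The information that survives at high cardinality is exactly the gap between a maximum and an essential supremum.

### 4.2. The size of the gain for generic data

**Theorem 4.3.** *Fix the graph, alphabets, data map and query. There is a semialgebraic set $\mathcal E\subset A\mathcal Q$ with $\dim\mathcal E<\dim A\mathcal Q$ such that every $P\in A\mathcal Q\setminus\mathcal E$ satisfies the following.*

1. *$\Gamma(\mu)\le C\|\mu\|$ for all fine marginals. In particular, $\beta_\infty=\beta_{\rm van}$.*
2. *Let $\mu$ be uniformly distributed on $\Sigma_d$, with $d$ large. With probability at least $1-e^{-\kappa d}$, the gain is zero in the case of exact collapse, and in the case of strict improvement*

$$e^{-Cd^m}\le\Gamma(\mu)\le e^{-\kappa d}.$$

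Proposition 3.4 shows that the order in part 1 is optimal, and Theorem 3.5 shows that $\mathcal E$ cannot be removed. If each observed variable has at most one confounder, a random marginal has gain zero or $e^{-\Theta(d)}$. Both cases occur, by Corollary 3.3 and Proposition 3.4.

## 5. Discussion

For generic data, the advice of TPI holds in every graph: a sufficiently fine marginal changes the bounds very little. Exact equality with the vanilla bound is a more special property. For exceptional data, the marginal can turn nearly vacuous bounds into nearly exact identification.

Our results have limitations. The cardinality $d_0$ is large, so Theorem 4.1 gives decidability but not a practical algorithm. The constants in Theorem 4.3 are not explicit. The example in Theorem 3.5 uses large alphabets, and by Theorem 3.2 its data must lie on the boundary of the instrumental-variable model. For $m\ge2$, we have not determined the exact order of $\log(1/\Gamma)$ between $d$ and $d^m$.

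---

# Supplement

Appendices A and B prove the results of Section 3. Appendices C and D prove those of Section 4. Appendix E contains four auxiliary lemmas, whose proofs do not depend on Appendices A–D.

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998).

- **(S1)** A set defined by a first-order formula over the reals is semialgebraic. It is a finite union of *basic* sets $\{g=0,h_1>0,\dots,h_s>0\}$ with $g$ and the $h_l$ polynomial. If it has positive measure, it has nonempty interior.
- **(S2)** A positive semialgebraic function of $t>0$ exceeds $t^a$ for some $a>0$ and all small $t$.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map has a finite partition into semialgebraic $C^1$ submanifolds on which the map is $C^1$. Every nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

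## A. Proofs of Theorem 3.2, Corollary 3.3 and Proposition 3.4

**Proof of Theorem 3.2. (NECESSITY)** For each inflexible set $S$, fix a function $\lambda_S^\top A$ that is constant on each component of $S$ but not on $S$.

Suppose that $\mu$ has positive atoms, and that $q\in\mathcal Q(\mu)$ satisfies $Aq=P$ and has inflexible support $S$. A product law has connected support. Hence the law attached to each atom $u$ lies in one component of $S$. Let $g_u$ be the value of $\lambda_S^\top A$ on that component. Then

$$\sum_u\mu(u)g_u=\lambda_S^\top P.$$

Every component receives an atom, so the $g_u$ are not all equal. This equation therefore defines a null subset of the simplex. For each cardinality, there are finitely many such equations. Thus, for almost every marginal, every compatible type law has flexible support.

**(SUFFICIENCY)** Let $Aq=P$, and let $S=\operatorname{supp}q$ be flexible with components $S_1,\dots,S_k$. Consider the map

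$$h\longmapsto(h(S_1),\dots,h(S_k))\qquad\text{on }\{h\in\mathbb R^S:Ah=0\}.$$

Its image is the whole space of zero-sum vectors. Otherwise a nonconstant vector would annihilate the image. The corresponding function on $S$ would then be a restriction of a function in the row space of $A$, contradicting flexibility.

By Lemma E.1, divide the atoms of $\mu$ into $k$ groups whose masses are within $\|\mu\|$ of the $q(S_a)$. Choose $h=O(\|\mu\|)$ with $Ah=0$ so that $q+h$ has exactly these component masses. For fine $\mu$, every entry of $q+h$ on $S$ is at least $\frac12\min_Sq$. Lemma E.2, applied to each component, gives $q+h\in\mathcal Q(\mu)$.

Thus $\beta(\mu)\ge c\cdot q-O(\|\mu\|)$. Together with necessity, this proves the formula for $\beta_\infty$. If $q$ is a maximizer, both $q+h$ and $q-h$ are feasible for the vanilla program. Hence $c\cdot h=0$ and $\Gamma(\mu)=0$. If no maximizer has flexible support, necessity and compactness of $\mathcal Q(\mu)$ give $\Gamma(\mu)>0$ for almost every marginal.

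Finally, suppose that a strictly positive $q^\circ$ produces $P$. Mixing a maximizer with a small amount of $q^\circ$ gives a nearly optimal law with connected support $R$. So $\beta_\infty=\beta_{\rm van}$. ∎

**Proof of Corollary 3.3.** A type is a pair $(x,r)$ with $r:\mathcal X\to\mathcal Y$, and $c$ depends only on $r$. Let $r^*$ maximize $c$.

For each $(x,y)$, put mass $\mathbb P(x,y)$ on one type $(x,r)$ that maximizes $c$ subject to $r(x)=y$. Choose $r^*$ whenever it is eligible. This law is a vanilla maximizer. Types with the same $x$ are adjacent, and so are the types $(x,r^*)$. The support is therefore connected, and Lemma E.2 applies. ∎

**Proof of Proposition 3.4.** Splitting each observed cell evenly between its two types gives a strictly positive type law. Hence $\beta_\infty=\beta_{\rm van}$.

Call a type $(w,x,r)$ *optimal* if its unobserved outcome $r(1-x)$ maximizes $(2w-1)(r(1)-r(0))$. For every compatible $q$, the difference $\beta_{\rm van}-c\cdot q$ is the mass of the nonoptimal types.

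For each $(x,r)$, exactly one value of $w$ gives an optimal type. Given $U=u$, the proxy is independent of $(x,r)$. With $a_u=\mathbb P(W=1\mid u)$, we obtain

$$\beta_{\rm van}-c\cdot q\ \ge\ \sum_u\mu(u)\min\{a_u,1-a_u\}\ \ge\ \big|\mathbb P(W=1)-\mu\{u:a_u>\tfrac12\}\big|.$$

For the last claim, note that for any $p\in(0,1)$, infinitely many multiples of $p$ are at distance at least $1/4$ from the integers. ∎

## B. Proof of Theorem 3.5

Fix an integer $k\ge2/\delta$, and put $\ell=6k^2$ and $\eta=\delta/(k\ell)$. The treatments are $0,1,\dots,k,*$. Outcomes lie in $\mathbb Z_\ell\times\{0,1\}$, and we write $Y_x=(y_x,b_x)$. The query is $\theta=\mathbb P(b_*=1)$.

**Tags.** The *tag* of a unit is $(y_1,\dots,y_k)$. With $i\in\mathbb Z_\ell$ and $0\le s<k$, define three classes of tags:

$$\mathcal T_0:\ y_x=i+\mathbb 1\{x\le s\},\qquad \mathcal T_1:\ y_x=i-3x,\qquad \mathcal T_2:\ y_x=i-3kx.$$

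For $x<x'$, the difference $y_x-y_{x'}$ belongs to $\{0,1\}$, $\{3(x'-x)\}$ or $\{3k(x'-x)\}$, respectively. Call these differences *allowed*, of kinds 0, 1 and 2.

**Claim I.** *A tag whose differences are all allowed belongs to one of the three classes. Tags from different classes agree in at most one coordinate.*

Write each allowed difference as $e_0+3e_1+3ke_2$ with $0\le e_0<3$ and $0\le e_1<k$. For $x<x'<x''$, adding the differences for $(x,x')$ and $(x',x'')$ causes no carry and no reduction modulo $\ell$. Comparing digits shows that all three differences have the same kind. Hence all differences of the tag have the same kind, which gives the first assertion. Two tags that agree in two coordinates share a difference, which gives the second.

Let $\tau_0$ be a law on $\mathcal T_0$ under which $i$ is uniform and independent of $s$, every $s$ has positive probability, and $\mathbb P(s=1)=\frac12$. Let $\tau_1$ be uniform on $\mathcal T_1\cup\mathcal T_2$. Under both laws, each $y_x$ is uniform.

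A *test* is an event $T=\{y_x=i,\ y_{x'}\in I\}$ of one of the following forms.

- (T1) $x<x'$ and $I=\{i-e\}$, where $e$ is not an allowed difference for this pair.
- (T2) $(x,x')=(1,2)$ and $I=\{i-e,i-e'\}$, where $e\in\{0,1\}$ and $e'\in\{3,3k\}$.

Every test has $\tau_0(T)=\tau_1(T)$. The common value is $0$ for (T1) and $1/(2\ell)$ for (T2).

**The instrument.** Its values are *menus* and *probes*. A menu lists one or two treatments, each with a set of *acceptable* outcomes.

- For each $x\in\{1,\dots,k\}$ and each $(i,b)$, one menu lists only $x$, with acceptable outcome $(i,b)$.
- For each test and each pair of bits $b,b'$, one menu lists first $x$, with acceptable outcome $(i,b)$, and then $x'$, with acceptable set $I\times\{b'\}$.
- For each tag $t\in\mathcal T_0$, there is one probe.

**Three type laws.** We define $q_0,q_1,q_+$ as follows.

| Law | Tag | $\mathbb P(b_*=1)$ |
|---|---|---|
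| $q_0$ | $\tau_0$ | $0$ |
| $q_1$ | $\tau_1$ | $1-1/k$ |
| $q_+$ | $\tau_0$ | $1/2$ |

The tag, the bit $b_*$ and all remaining outcome coordinates are independent, and the remaining coordinates are uniform. Given the potential outcomes, treatment choices are independent across instrument values.

Under a menu, units choose as follows.

- In $q_0$ and $q_1$, a unit takes the last listed treatment at which its outcome is acceptable. If there is none, it takes treatment $0$.
- In $q_+$, it chooses uniformly among listed treatments at which its outcome is acceptable. If there is none, it chooses uniformly among all treatments.

Under the probe $t$, units choose as follows.

- In $q_0$, a unit draws $x$ uniformly from $\{1,\dots,k\}$. It takes $x$ if $y_x\ne t_x$, and takes $*$ otherwise.
- In $q_1$, its tag agrees with $t$ in at most one coordinate. If there is an agreement and $b_*=0$, it takes $*$. Otherwise it chooses uniformly among the $x\in\{1,\dots,k\}$ with $y_x\ne t_x$.
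- In $q_+$, it chooses uniformly among all treatments.

**Claim II.** *$Aq_0=Aq_1$, and $Aq_+$ is strictly positive.*

First consider $q_0$ and $q_1$ under a menu. Each acceptable outcome at the last listed treatment is observed with probability $1/(2\ell)$. If two treatments are listed, the acceptable outcome at the first is observed with probability $1/(2\ell)-\tau_0(T)/4$. The remaining mass goes to treatment $0$, with a uniform outcome.

Under the probe $t$, both laws give probability $1/(2k\ell)$ to each observation $(x,(y,b))$ with $1\le x\le k$ and $y\ne t_x$. The remaining mass goes to $*$, with $b_*=0$ and $y_*$ uniform. Thus $Aq_0=Aq_1$.

For $q_+$, positivity is immediate under probes and at acceptable outcomes. Consider any other observation under a menu. It occurs with positive probability together with unacceptable bits at all other listed treatments. Such a unit may choose any treatment. This proves Claim II.

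We take the strictly positive data $P=(1-\eta)Aq_0+\eta Aq_+$.

**(PART 1)** For $0\le\lambda\le1$, the law

$$(1-\eta)\big((1-\lambda)q_0+\lambda q_1\big)+\eta q_+$$

produces $P$. Its query value is $\eta/2+(1-\eta)\lambda(1-1/k)$. These values cover $[\delta,1-\delta]$.

**(PART 2)** The law $(1-\eta)q_0+\eta q_+$ has the same support as $q_+$. By Lemma E.2, it suffices to show that this support is connected in $R_X\times R_Y$.

Types with the same outcome type are adjacent. Moreover, any two outcome types in the support are joined by changes at one treatment at a time. For the tag, use the steps $(i,s)\to(i,s+1)$ and $(i,k-1)\to(i+1,0)$.

Consider two outcome types that differ at one treatment. Under a menu, their sets of treatments with acceptable outcomes are nested. If both sets are nonempty, they intersect. If one is empty, that unit may choose any treatment. Under a probe, both units may choose any treatment. The two outcome types therefore share a treatment type, which connects them.

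**(PART 3)** Take any model with marginal $\mu$ that produces $P$. Make the potential outcomes independent across treatments given $U$, keeping their conditional marginals. This changes neither $P$ nor $\theta$. Let $\rho$ be their resulting joint law.

An acceptable outcome can be observed only on a unit that has one. The one-treatment menus therefore give $\rho(Y_x=(i,b))\ge1/(2\ell)$ for $1\le x\le k$ and all $(i,b)$. These inequalities must be equalities.

By inclusion–exclusion, each two-treatment menu now gives

$$\rho(\text{both listed outcomes are acceptable})\le\tau_0(T)/4.$$

Summing over the bits gives $\rho(T)\le\tau_0(T)$ for every test. By (T1) and Claim I, the tag almost surely belongs to one of the three classes.

Let $f_e=\rho(y_1-y_2=e)$. Summing (T2) over $i$ gives $f_e+f_{e'}\le\frac12$ for $e\in\{0,1\}$ and $e'\in\{3,3k\}$. Since $f_0+f_1+f_3+f_{3k}=1$, all four inequalities are equalities. Hence $f_3=f_{3k}$, that is,

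$$\rho(\mathcal T_1)=\rho(\mathcal T_2). \tag{2}$$

Given $U=u$, the support of the tag is a product set, so it is connected. Tags from different classes differ in at least $k-1\ge2$ coordinates. Each state of $U$ therefore serves a single class. The two sides of (2) are then sums over disjoint sets of atoms. If $\mu$ has distinct subset sums, both sets are empty, and $\rho(\mathcal T_0)=1$.

Finally, consider a unit with tag $t\in\mathcal T_0$ and $b_*=1$. Under the probe $t$, whichever treatment it takes, its observation has probability zero under $Aq_0$. Such observations have total probability at most $\eta$ under $P$. Summing over the $k\ell$ tags in $\mathcal T_0$ gives $\theta\le k\ell\eta=\delta$. ∎

## C. Proofs of Theorems 4.1 and 4.2

Put $N=|R|$. A *pattern* $\chi$ consists of maps $\chi_i$ from the values of $U_{J(i)}$ to $\{1,\dots,2N\}$.

Let $a_\chi(\mu)$ be the joint law of the labels $(\chi_i(U_{J(i)}))_{i\le n}$. It is a probability vector with $d_0$ entries, and it is linear in each $\mu_j$. For any such vector $a$, define

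$$\Phi(a)=\Big\{\sum_z a(z)\bigotimes_iH_i(\cdot\mid z_i):\ H_i\text{ is a kernel from }\{1,\dots,2N\}\text{ to }R_i\Big\}.$$

The family $\Phi$ is semialgebraic and does not depend on the confounder cardinalities.

**Lemma C.1.** $\mathcal Q(\mu)=\bigcup_\chi\Phi(a_\chi(\mu))$.

*Proof.* The inclusion from right to left follows by composing kernels.

For the converse, fix $q\in\mathcal Q(\mu)$ and all kernels except $K_i$. The choices of $K_i$ that produce $q$ form a product of simplices cut by $N$ linear equations. Take an extreme point of this polytope.

Each row that is not a point mass can be perturbed in two opposite directions. If there were more than $N$ such rows, a nonzero combination of these perturbations would preserve $q$, contradicting extremality. Thus $K_i$ has at most $|R_i|+N\le2N$ distinct rows. Do this for each $i$ in turn, and label the distinct rows. ∎

**Proof of Theorem 4.1.** Lemma E.1 gives (c)⇒(b). For large $d$, the marginals below any given fineness threshold have positive measure in $\Sigma_d$. This gives (b)⇒(a).

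Assume (a). By (S1), the set $\{a:\Phi(a)\cap\mathcal S\ne\emptyset\}$ is a finite union of basic sets. There are finitely many patterns at cardinality $\mathbf d$. Hence, for one pattern $\chi$ and one of these basic sets,

$$g(a_\chi(\mu))=0,\qquad h_l(a_\chi(\mu))>0\quad\text{for all }l \tag{3}$$

holds on a subset of $\Sigma_{\mathbf d}$ of positive measure. Every solution of (3) realizes $\mathcal S$.

The polynomial $g\circ a_\chi$ vanishes on a set of positive measure. It therefore vanishes on all of $\Sigma_{\mathbf d}$, including its faces.

Take one solution $\mu$ of (3). Apply Carathéodory's theorem to $\mu_1,\dots,\mu_L$ in turn, keeping the label law fixed. This gives $\mu'$ with $a_\chi(\mu')=a_\chi(\mu)$, where each $\mu'_j$ has at most $d_0$ positive atoms.

Let $F$ be the face of $\Sigma_{\mathbf d}$ spanned by these atoms. The equation in (3) holds throughout $F$, and the strict inequalities hold near $\mu'$. Thus every marginal in a nonempty relatively open subset of $F$ realizes $\mathcal S$.

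Merging atoms defines a continuous surjection $\Sigma_{d_0}\to F$. The preimage of this subset is nonempty and open, and its members realize $\mathcal S$ by Lemma E.1. This proves (c). ∎

**Proof of Theorem 4.2.** The formula for $\beta_{\rm van}$ is Carathéodory's theorem applied to (1), one confounder at a time.

Apply Theorem 4.1 to $\mathcal S_b=\{q:Aq=P,\ c\cdot q\ge b\}$. The equivalence of (a) and (c), for every $b$, gives the formula for $\beta_\infty$. Taking $b=\beta_{\rm van}$ gives the dichotomy.

Suppose that $\beta_\infty>-\infty$. Let $r(t)$ be the supremum of the radii, at most 1, of sup-norm balls in $\Sigma_{d_0}$ on which $\beta\ge\beta_\infty-t$. By (S1), this function is positive and semialgebraic. By (S2), $r(t)>t^a$ for small $t$. Take $t=\|\mu\|^{1/a}$ and merge $\mu$ into such a ball by Lemma E.1. ∎

## D. Proof of Theorem 4.3

**The exceptional set.** For each $P'\in A\mathcal Q$, there is an optimal model whose marginals lie in $\Sigma_{d_0}$ and have positive entries. Indeed, null atoms can be replaced by parts of a positive atom.

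By (S3), select such a model semialgebraically, with marginals $w(P')$ and type law $q(P')$. Partition $A\mathcal Q$ into $C^1$ manifolds on which the selection is $C^1$. Let $\mathcal E$ be the union of the sets $\overline S\setminus S$ over the pieces $S$. Then $\dim\mathcal E<\dim A\mathcal Q$.

Fix $P\notin\mathcal E$. It lies in the closure of no piece other than its own. Its piece is therefore a neighbourhood of $P$ in $A\mathcal Q$.

**Claim III.** *Let $P'\mapsto\tilde q(P')\in\mathcal Q$ be continuous on this piece, with $|\tilde q(P')-q(P')|_1\le\varepsilon$. If $\varepsilon$ is small, some $P'$ within $C\varepsilon$ of $P$ satisfies*

$$A\tilde q(P')=P,\qquad c\cdot\tilde q(P')\ge\beta_{\rm van}-C\varepsilon.$$

Take a $C^1$ chart $\varphi$ with $\varphi(P)=0$. Near zero, the map

$$x\longmapsto x-\varphi\big(A\tilde q(\varphi^{-1}(x))\big)$$

is defined and continuous. Its norm is at most $C\varepsilon$, because $Aq(P')=P'$. Brouwer's theorem gives a fixed point in the ball of radius $C\varepsilon$, and there $A\tilde q(P')=P$. The inequality follows because $q(\cdot)$ is locally Lipschitz. This proves Claim III.

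**(ARBITRARY MARGINALS)** In each selected model, view $U_j$ as sending a copy of its value to each child. Mix the joint law of these messages with the uniform law, giving the latter weight $\varepsilon$. The type law changes by at most $2L\varepsilon$.

By Claim III, one of the modified models has data $P$ and value at least $\beta_{\rm van}-C\varepsilon$. Each of its message laws has full support of size at most $d_0^n$, with all masses at least $\varepsilon/d_0^n$.

Set $\varepsilon=d_0^{2n}\|\mu\|$. By Lemma E.2, the $j$th message law is a mixture of product laws with weights $\mu_j$. Each child can therefore generate its message privately from a confounder with law $\mu_j$. The modified type law belongs to $\mathcal Q(\mu)$, which proves part 1.

**(RANDOM MARGINALS: UPPER BOUND)** For fixed $\varepsilon$, a union bound gives

$$\Pr(\|\mu\|>\varepsilon)\le Ld(1-\varepsilon)^{d-1}.$$

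This settles the case of exact collapse.

In general, mix every selected kernel with a small amount of the uniform kernel, and apply Claim III. We obtain a fixed $\zeta>0$ with the following property. For every $t>0$, some model has data $P$, value at least $\beta_{\rm van}-t$, strictly positive kernels, and all atoms at least $\zeta$.

By Lemma E.3, $\beta\ge\beta_{\rm van}-t$ on a ball in $\Sigma_{d_0M}$ whose centre has all entries at least $\zeta/M$. The supremum of the radii, at most 1, of such balls is a positive semialgebraic function of $t$. By (S2), it exceeds $t^a$ for small $t$.

Take $t=e^{-\kappa d/a}$ and apply Lemma E.4 to each confounder. With probability at least $1-Le^{-\kappa d}$, we obtain $\Gamma(\mu)\le e^{-\kappa d/a}$.

**(RANDOM MARGINALS: LOWER BOUND)** Where the constraint is feasible, define the semialgebraic function

$$G(a)=\beta_{\rm van}-\max\{c\cdot q:q\in\Phi(a),\ Aq=P\}.$$

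By Lemma C.1, a finite gain equals $G(a_\chi(\mu))$ for some pattern $\chi$.

The graph of $G$ is described by the signs of finitely many polynomials $f(a,t)$. For each $a$, one of them is nonzero as a polynomial in $t$ and vanishes at $t=G(a)$. Otherwise all signs would be constant near that point, and the graph would contain a vertical interval.

The lowest nonzero coefficient of this polynomial has modulus at most $CG(a)$ when $0<G(a)\le1$. Thus there is a fixed finite family $\mathcal G$ of polynomials such that

$$0<G(a)\le1\quad\Longrightarrow\quad 0<|g(a)|\le CG(a)\ \text{ for some }g\in\mathcal G. \tag{4}$$

Since the entries of $a$ sum to one, we may take every $g\in\mathcal G$ homogeneous of a common degree $s\ge1$.

Write $\mu_j(u)=E_j(u)/Z_j$, where the $E_j(u)$ are independent standard exponentials and $Z_j=\sum_uE_j(u)$. Extend $a_\chi$ multilinearly. Then

$$p(E):=g(a_\chi(E))=g(a_\chi(\mu))\prod_jZ_j^s$$

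is a homogeneous polynomial of degree $sL$.

In a product of $s$ coordinates of $a_\chi(E)$, each monomial occurs at most $(s!)^L$ times. The coefficients of $p$ therefore belong to a finite set that does not depend on $d$ or $\chi$. Hence, if $p\not\equiv0$, it has a monomial whose coefficient is bounded away from zero.

Condition on all variables outside this monomial. By homogeneity, its coefficient is unchanged. At most $sL$ variables remain, so equivalence of norms bounds the conditional $L^2$ norm of $p$ away from zero.

Carbery & Wright (2001, Theorem 8) show that, under any log-concave probability law, a nonzero polynomial of degree at most $D$ satisfies

$$\Pr\big(|p|\le x\|p\|_{L^2}\big)\le C_D\,x^{1/D}.$$

Consequently $\Pr(0<|p(E)|\le x)\le Cx^{1/(sL)}$, uniformly in $d$, $\chi$ and $g$.

There are at most $(2N)^{nd^m}$ patterns. Also, all $Z_j\le2d$ except with exponentially small probability. By (4), for $t\le1$ and large $d$,

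$$\Pr\big(0<\Gamma(\mu)\le t\big)\le e^{-\kappa d}+C\,d\,(2N)^{nd^m}\,t^{1/(sL)}.$$

Take $t=e^{-C'd^m}$ with $C'$ large. In the case of strict improvement, $\Gamma(\mu)>0$ almost surely. Decreasing $\kappa$ completes the proof. ∎

## E. Auxiliary lemmas

**Lemma E.1.** *If $\nu$ is obtained from $\mu$ by merging atoms, with empty groups allowed, then $\mathcal Q(\nu)\subseteq\mathcal Q(\mu)$. For every $w\in\Sigma_{\mathbf d}$, some merging $\nu\in\Sigma_{\mathbf d}$ of $\mu$ satisfies $|\nu-w|_\infty\le\|\mu\|$.*

*Proof.* For the first assertion, let the kernels depend only on the group of each atom. For the second, lay the atoms of $\mu_j$ along $[0,1]$ and move each cut point of $w_j$ down to an atom boundary. ∎

**Lemma E.2.** *Let $\omega$ be a finite measure on a finite product set, with connected support $S$. Let $p_1,\dots,p_d\ge0$ sum to $\omega(S)$ and satisfy $p_u\le\min_S\omega/|S|$. Then $\omega=\sum_up_u\pi_u$ for some product probability laws $\pi_u$.*

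*Proof.* Root a spanning tree of $S$, and process children before parents. At each nonroot vertex, assign unused atoms until its mass is filled. If the last atom is too large, give the excess to the parent. A law on two adjacent points is a product law.

Each vertex receives at most one excess from each child, so no vertex is overfilled. The unused atoms always have total weight equal to the unfilled mass. The construction therefore continues until the root takes all remaining atoms. ∎

**Lemma E.3.** *There is an integer $M$, depending only on the graph and $d_0$, with the following property. Let $q$ arise from positive marginals $w\in\Sigma_{d_0}$ and strictly positive kernels. Let $w^{(M)}$ split every atom of $w$ into $M$ equal parts. Then $q\in\mathcal Q(\nu)$ for all $\nu$ near $w^{(M)}$.*

*Proof.* Let $T_\tau$ be the channel that keeps its input with probability $1-\tau$ and otherwise outputs a uniform state. Its inverse tends to the identity as $\tau\to0$. For small $\tau>0$, each positive kernel $K_i$ therefore factors into independent channels $T_\tau$ on its inputs, followed by a probability kernel.

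In this factorization, confounder $j$ acts only through the message law

$$\omega_j=\sum_uw_j(u)\pi_u,$$

where each $\pi_u$ is a positive product law over its children. It suffices to write $\omega_j$ as a mixture of product laws with weights $\nu_j$.

Write $\pi_1=\bigotimes_i\pi^i$. The zero-sum tensors have a basis $e_1,\dots,e_D$ consisting of tensors

$$\bigotimes_{i\in I}h_i\otimes\bigotimes_{i\notin I}\pi^i,\qquad I\ne\emptyset,$$

where each $h_i$ has sum zero.

Fix such a tensor $e_b$ and a small real number $x$. For $i\in I$, let $\xi_i=|x|^{1/|I|}$, except that the first $\xi_i$ carries the sign of $x$. Average the product laws

$$\bigotimes_{i\in I}(\pi^i+\sigma_i\xi_ih_i)\otimes\bigotimes_{i\notin I}\pi^i$$

over all signs $\sigma_i=\pm1$ with $\prod_i\sigma_i=1$. Every term indexed by a nonempty proper subset of $I$ cancels. The average is $\pi_1+xe_b$, and each law depends continuously on $x$.

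Choose $M$ divisible by $D2^n$ for every confounder. Give $M/D$ parts of atom 1 to each $e_b$, shared equally among these product laws with parameter $x_b$. The parts of every other atom $u$ keep the law $\pi_u$. With weights $w_j^{(M)}$, the mixture is

$$\omega_j+\frac{w_j(1)}{D}\sum_bx_be_b.$$

Changing the weights to $\nu_j$ adds a zero-sum error that is continuous in $(x_b)$ and has norm at most $|\nu_j-w_j^{(M)}|_1$. When this is small, Brouwer's theorem gives parameters $(x_b)$ for which the second term cancels the error. The mixture then equals $\omega_j$. ∎

**Lemma E.4.** *Fix $k\ge2$ and $\zeta\in(0,1/k]$, and let $\mu$ be uniform on the simplex with $d$ atoms. There is $\kappa>0$ such that, for large $d$, the following holds with probability at least $1-e^{-\kappa d}$. Every probability vector $w\in[\zeta,1]^k$ is within $e^{-\kappa d}$ of a merging of $\mu$.*

*Proof.* We use the following result of Lueker (1998). For some $\kappa_1>0$ and all large $s$, the subset sums of $s$ independent uniform variables on $[-1,1]$ approximate every point of $[-\frac12,\frac12]$ within $e^{-\kappa_1s}$, with probability at least $1-e^{-\kappa_1s}$.

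Write $\mu(u)=E_u/Z$ with independent standard exponentials $E_u$ and $Z=\sum_uE_u$. Call $E_u$ the weight of atom $u$, and call the atom *light* if $E_u\le\frac12$ and *heavy* otherwise.

For each $a<k$, reserve $\lfloor\zeta d/(8k)\rfloor$ pairs of atoms. Put the first member of each pair in group $a$ and the second in group $k$. By Chernoff and union bounds, the following hold except with exponentially small probability.

- $Z\ge d/2$, and the reserved atoms weigh at most $\zeta d/2$ in total.
- Every atom weighs at most $d/(40k)$.
- The unreserved light atoms weigh at least $d/20$ in total.

Group $a$ has target weight $w_aZ$, which its reserved atoms do not exceed. Place the unreserved heavy atoms, and then the light atoms, in any group $a<k$ where they fit. Put atoms that do not fit in group $k$.

We claim that every group $a<k$ now has deficit at most $\frac12$. This is clear if a light atom was left over. If a heavy atom was left over, the total deficit at that time was at most $d/40$, so a light atom was left over too. If nothing was left over, group $k$ does not exceed its target, so all deficits are zero.

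Swapping a reserved pair changes the weight of group $a$ by a variable with density $\frac12e^{-|x|}$. This law is a mixture that gives weight $1/e$ to the uniform law on $[-1,1]$. Except with exponentially small probability, each group $a<k$ therefore has linearly many independent uniform differences available.

Lueker's result holds for all targets simultaneously, so suitable swaps correct all $k-1$ deficits up to an exponentially small error. The last group is then correct up to $k$ times that error. Dividing by $Z$ proves the lemma. ∎
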